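# FROM FRACTIONAL TO INTEGRAL PACKINGS: DISJOINT SOLUTIONS OF PROPER CUT-COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Consider the problem of covering the cuts specified by a proper 0–1 function, and suppose that each such cut has at least $\tau$ edges. The valid inequalities of strength 2 behind the primal-dual algorithm give a fractional packing of $\tau/2$ solutions. We prove that there are always $\lfloor\tau/7\rfloor$ pairwise edge-disjoint solutions, and that they can be found in polynomial time from a value oracle for the function. In particular, $7k$-edge-connectivity within each terminal group guarantees $k$ edge-disjoint Steiner forests. The earlier bounds known to us require at least $30k$. For a single terminal group we prove that $(3+o(1))k$-edge-connectivity guarantees $k$ edge-disjoint Steiner trees as $k\to\infty$. For large $k$ this improves the bound $5k+4$ of DeVos, McDonald and Pivotto toward Kriesell's conjectured $2k$.

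---

An approximation guarantee relative to a linear program can be read as a packing theorem. If every cost vector admits a cheap solution, then some convex combination of solutions uses every element lightly. Bertsimas and Teo (1998) derived many such guarantees from one parameter, the **strength** of a valid inequality. For spanning trees and paths, two of their examples, classical theorems also provide many *disjoint* solutions. We ask whether this remains true for their main network design example, the proper functions of Goemans and Williamson (1995).

Let $G=(V,E)$ be an undirected multigraph. Let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $d(S)=|\delta(S)|$. A function $f:2^V\to\{0,1\}$ is *proper* if $f(V)=0$, $f(S)=f(V\setminus S)$, and
$$f(A\cup B)\le\max\{f(A),f(B)\}\quad\text{for disjoint }A,B.$$
Call $S$ *demanding* if $f(S)=1$. A *cover* is an edge set that meets $\delta(S)$ for every demanding $S$. Steiner trees, Steiner forests, $T$-joins and point-to-point connections all arise in this way. We write
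$$\tau=\min\{d(S):f(S)=1\}.$$
There can be at most $\tau$ disjoint covers.

Earlier work concerns particular functions or particular graphs.

- **Spanning trees.** Here $\tau\ge2k$ gives $k$ disjoint covers (Tutte 1961, Nash-Williams 1961), and the factor 2 is best possible.
- **Steiner trees.** Kriesell (2003) conjectured the same bound. Frank, Király and Kriesell (2003) proved that $3k$ suffices when no two nonterminals are adjacent. For arbitrary graphs, Lau (2007) obtained $24k$, West and Wu (2012) obtained $6.5k$, and DeVos et al. (2016) obtained $5k+4$, the best bound known to us.
- **Steiner forests.** Lau (2005) obtained $32k$, and the later versions of his bound known to us have constants of at least 30. Chekuri and Shepherd (2008) proved $2k$ in Eulerian graphs, and proposed studying integer decompositions for more general cut requirements.
- **$T$-joins.** The bound $3k$ suffices (DeVos and Seymour 2013).

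Our contributions are the following two theorems.

**Theorem 1.** *If $f$ is a proper 0–1 function and $\tau\ge7k$, then $G$ contains $k$ pairwise disjoint covers. They can be found in time polynomial in $|V|+|E|$, given an oracle for the values of $f$.*

**Theorem 2.** *For every $\eta>0$ there is a $k_0$ with the following property. If $k\ge k_0$ and every cut separating a terminal set $T$ has at least $(3+\eta)k$ edges, then $G$ contains $k$ edge-disjoint trees that each contain $T$.*

To our knowledge, Theorem 1 is the first bound linear in $k$ that holds for all proper functions in all graphs. Theorem 2 removes, asymptotically, the hypothesis on nonterminals from the theorem of Frank, Király and Kriesell. Neither theorem reaches the conjectured factor 2.

Several ingredients come from the earlier work. Contracting a set and extending a packing into it is Lau's strategy, and keeping edges in reserve at a vertex appears in West and Wu and in DeVos et al. The passage to hypergraphs and their orientations follows Frank, Király and Kriesell, and Frank, Király and Király (2003).

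The new ingredients are the two induction hypotheses. The first limits repeated colors at *all* vertices of small degree. This allows us to contract sets that are not demanding. The second asks for distinct colors within prescribed *classes* of edges at each terminal. We show that such requirements pass through arbitrarily many contractions without accumulating error.

Section 1 relates packings to strength. Section 2 develops the reduction shared by both proofs. Sections 3 and 4 prove Theorems 1 and 2, and Section 5 lists open problems.

## 1. STRENGTH AND FRACTIONAL PACKINGS

The strength of a valid inequality $\alpha x\ge\beta$ is the maximum of $\alpha x/\beta$ over the minimal solutions $x$. For proper functions, a sum of cut inequalities has strength at most 2 at every stage of the primal-dual algorithm (Bertsimas and Teo, Theorem 8).

The vector with all coordinates $1/\tau$ satisfies the cut inequalities. Hence every $c\ge0$ admits a cover of cost at most $2c(E)/\tau$. By linear programming duality, covers can be packed fractionally with total weight $\tau/2$. This connection is due to Carr and Vempala (2002) and Jain et al. (2003).

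Strength alone does not make the packing integral, as the recursive majority function shows.

**Proposition 1.** *For every $h$ there is a covering problem that has a valid inequality of strength 1 at every stage and a fractional packing of weight $(3/2)^h$, but no two disjoint solutions.*

**Proof.** Take a complete ternary tree of depth $h$. Its leaves are the variables, and each inner node is true when at least two of its children are true. A solution must make the root true.

By induction on $h$, any two solutions share a leaf. Choosing two children at random at each node uses every leaf with probability $(2/3)^h$, which gives the fractional packing.

Now fix some variables at 1 without making the root true, and remove the subtrees of the true nodes. Every remaining inner node needs some number $r\in\{1,2\}$ of its remaining children. Give each leaf the product of the numbers $1/r$ over its ancestors. Every minimal solution then has weight exactly 1. □

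The proofs below therefore use the cut structure directly.

## 2. A REDUCTION FOR PROPER FUNCTIONS

A *$k$-packing* is a coloring of some of the edges with colors $1,\dots,k$ in which every color class is a cover. A vertex $v$ is a *terminal* if $f(\{v\})=1$. We use two standard facts.

- **(F1)** Adding or removing a nonterminal does not change $f(S)$. In particular, every demanding set contains a terminal, and every set with exactly one terminal is demanding.
- **(F2)** If $S$ and $Y$ are demanding, then, after possibly replacing $Y$ by its complement, so are $S\cap Y$ and $S\cup Y$.

For (F1), apply the defining inequality to $S$ and to its complement. For (F2), arrange the four regions determined by $S$ and $Y$ in a $2\times2$ table. Every row and every column contains a demanding region, so both regions on one diagonal are demanding.

Contracting a set $X$ gives a graph $G/X$. The restriction of $f$ to the sets that do not split $X$ is a proper function on $G/X$, and $\tau$ does not decrease.

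### 2.1. Finding a Set to Contract

Fix an integer $Q\ge2$ with $\tau\ge Q$. A demanding set $S$ is *tight* if $d(S)=Q$.

**Lemma 1.** *Suppose that $f\not\equiv0$, $|V|\ge3$, and every edge lies in the cut of a tight set. Then there is a set $X\subsetneq V$, with terminal set $W\neq\emptyset$, such that:*

*(a) $|X|\ge2$, $d(X)\le Q$ and $d(X)\ne1$;*

*(b) $d(Y)\ge Q$ for every $Y\subsetneq X$ that contains a terminal;*

*(c) no edge joins two nonterminals of $X$.*

*If $f$ is the Steiner tree function, whose demanding sets are those separating $T$, then $X$ can be taken tight.*

**Proof.** Take a tight set $S$. By symmetry we may assume $|S|\ge2$.

Suppose an edge joins two nonterminals $u,v\in S$, and let $Y$ be a tight set separating them. By (F2) and the submodularity of $d$, we may assume that $S\cap Y$ is tight. It contains a terminal and exactly one of $u,v$, so $2\le|S\cap Y|<|S|$. Replace $S$ by $S\cap Y$, and repeat until (c) holds for $S$.

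Start from $X=S$. While (b) fails, replace $X$ by a subset that violates it. Such a subset has at least two vertices, because terminals have degree at least $Q$. For the Steiner tree function, every subset of $S$ containing a terminal is demanding, so no replacement occurs.

Finally, suppose that $\delta(X)=\{e\}$. Then $f(X)=0$. Let $Y$ be a tight set with $e\in\delta(Y)$. For one of the sets $A\in\{X,V\setminus X\}$, the set $A\cap Y$ is demanding. Its complement is the disjoint union of $A\setminus Y$ and $V\setminus A$, so $A\setminus Y$ is demanding too. One of $A\cap Y$ and $A\setminus Y$ avoids both ends of $e$. Its cut is contained in $\delta(Y)\setminus\{e\}$, contradicting $\tau\ge Q$. □

### 2.2. Links

Shrink $V\setminus X$ to a vertex $r$. A *link* is either an edge between two vertices of $W\cup\{r\}$, or a star with two or three edges whose center is a nonterminal of $X$ and whose leaves are distinct vertices of $W\cup\{r\}$. There are three kinds:

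- an *inner link* does not contain $r$;
- a *spoke* contains $r$ and one terminal;
- a *fork* contains $r$ and two terminals.

Spokes and forks are called *boundary links*. Given a family of links and a set $Z\subseteq W$, let $\operatorname{in}(Z)$ count the inner links with terminals in both $Z$ and $W\setminus Z$. Let $\operatorname{bd}(Z)$ count the boundary links with a terminal in $Z$.

**Lemma 2.** *For $X$ as in Lemma 1, there is a family of edge-disjoint links that uses every edge of $\delta(X)$ and satisfies*
$$\operatorname{in}(Z)+\operatorname{bd}(Z)\ge Q\qquad(\emptyset\ne Z\subsetneq W).\tag{1}$$

**Proof.** By Lemma 1, any two terminals are $Q$-edge-connected in the shrunken graph, and every terminal is $d(X)$-edge-connected to $r$. Put $R=W\cup\{r\}$ if $d(X)\ge2$, and $R=W$ if $d(X)=0$. In the latter case $|W|\ge2$ by (F1).

We use the theorem of Mader (1978): at a nonisolated vertex that has degree other than 3 and meets no bridge, some pair of edges can be split off without changing the edge-connectivity between any two other vertices.

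Delete edges, and split off pairs at nonterminals, for as long as the connectivities within $R$ are preserved. No bridge remains, since $R$ is 2-edge-connected. Thus every nonterminal ends with degree 0 or 3. A nonterminal of degree 3 has distinct neighbors, since otherwise one of two parallel edges could be deleted. By (c), undoing the splittings turns the remaining edges and stars into edge-disjoint links.

For $Z\subseteq W$, put each vertex of degree 3 outside $R$ on the side of $Z$ if at least two of its neighbors are in $Z$. The resulting cut has $\operatorname{in}(Z)+\operatorname{bd}(Z)$ edges, which proves (1). For $Z=W$ it shows that there are at least $d(X)$ boundary links. Each contains exactly one edge of $\delta(X)$. □

We identify each boundary link with its edge in $\delta(X)$.

**Lemma 3.** *Extend a $k$-packing of $G/X$ by coloring some edges inside $X$. Suppose that, for each color $i$, one component of the color-$i$ subgraph on $X$ contains $W$ and the ends in $X$ of all color-$i$ edges of $\delta(X)$. Then the result is a $k$-packing of $G$.*

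**Proof.** Suppose that color $i$ misses $\delta(S)$ for a demanding set $S$. After complementing $S$, we may assume that it contains the given component. By (F1), $S\cup X$ is demanding. Color $i$ also misses $\delta(S\cup X)$, a contradiction. □

## 3. PACKING COVERS OF A PROPER FUNCTION

Let $d_i(v)$ be the number of edges of color $i$ at $v$. The *excess* of $v$ is $\sum_i\max\{0,d_i(v)-1\}$. We prove the following stronger form of the existence statement in Theorem 1.

**Theorem 3.** *If $f$ is proper and $\tau\ge7k$, there is a $k$-packing in which every vertex of degree at most $7k$ has excess at most $5k$.*

**Proof.** Put $Q=7k$ and use induction on $|V|+|E|$. If $f\equiv0$, color nothing. Otherwise, if $|V|=2$, give $k$ parallel edges distinct colors. If an edge can be deleted while keeping $\tau\ge Q$, delete it and apply induction.

In the remaining case, take $X$ and the links from Lemmas 1 and 2, and apply induction to $G/X$. Vertices outside $X$ will keep their degrees and their colored edges.

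For each color that appears on $\delta(X)$, call one of its boundary links *first* and the others *repeated*. Call the uncolored boundary links *blank*. The contracted vertex has degree at most $7k$. Hence at most $5k$ boundary links are repeated, and at most $6k$ are colored.

*Step 1. Assigning roles.* Assume for now that $|W|\ge2$, and let $W_0$ be the set of terminals in $W$ of degree exactly $7k$. We assign at most one role to each link.

- An inner link or a blank fork may take the role $(i,ab)$, where $i$ is a color and $a,b$ are two of its terminals. It will then connect $a$ to $b$ in color $i$. Call these links *free*.
- A free link, a blank spoke or a repeated fork may take the role $(t,s)$, where $t\in W_0$ is one of its terminals and $1\le s\le k$. Its edge at $t$ will then stay uncolored. Let $\mathcal A$ be the set of all these links.

Define a matroid on the roles as a direct sum. The roles $(t,s)$ form a free matroid. For each color $i$, the roles $(i,ab)$ form the cycle matroid of the complete graph on $W$. If the first link of color $i$ is a fork, its two terminals are identified in that graph.

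We want the assigned roles to form a base. By Rado's theorem in its deficiency form (Rado 1942, Perfect 1969), this is possible if, for every $A\subseteq\mathcal A$, the roles open to $A$ have corank at most $|\mathcal A\setminus A|$.

Fix $A$. Let $\mathcal P$ be the partition of $W$ into the components formed by the free links of $A$, and put $q=|\mathcal P|$. Let $Y$ consist of the terminals in $W_0$ that lie in no link of $A$. Each is a singleton part of $\mathcal P$. Put $j=q-|Y|$, and let $F$ be the number of first forks that cross $\mathcal P$. The corank equals
$$k(q-1)-F+k|Y|.$$

Call a link *counted* if it is a free link or first fork that crosses $\mathcal P$, or if it belongs to $\mathcal A$ and meets $Y$. Apart from the $F$ first forks, all counted links lie in $\mathcal A\setminus A$. It therefore suffices to show that their number $N$ satisfies
$$N\ge k(2q-1-j).\tag{2}$$
If $q=1$, then $Y=\emptyset$ and (2) is trivial.

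For $q\ge2$, sum (1) over the parts of $\mathcal P$. A counted link contributes at most $\min\{3,q\}$, and an uncounted inner link contributes nothing. An uncounted boundary link contributes 1, except that a repeated fork between two parts outside $Y$ contributes 2. This exception requires $j\ge2$. When $j=0$, all blank links are counted. Consequently,
$$\min\{3,q\}\,N\ge7kq-\ell_j,\qquad \ell_0=6k,\quad \ell_1=7k,\quad \ell_j=12k\ \ (j\ge2).$$

If $q\ge3$, then $\ell_j\le6k+3kj$ gives
$$3N\ge6kq+3k-\ell_j\ge3k(2q-1-j).$$
If $q=2$, then for $j=0,1,2$ we obtain $N\ge4k,\ 3.5k,\ k$, while (2) asks for $3k,\ 2k,\ k$. This proves (2).

*Step 2. Coloring.* In a link with role $(i,ab)$, give the $a$–$b$ path color $i$. Extend the color of each colored spoke and each first fork to the whole link. In each repeated fork, extend the color to just one terminal, avoiding $t$ if the fork has a role $(t,s)$.

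For each color, the role paths and the first fork, if there is one, represent a spanning tree on $W$. The condition of Lemma 3 therefore holds. Every $t\in W_0$ sees all $k$ colors and has at least $k$ uncolored edges. Its excess is at most $7k-k-k=5k$.

If $|W|=1$, skip Step 1. All boundary links are then spokes, and we extend their colors. The single terminal has the same excess as the contracted vertex.

*Step 3. Nonterminals.* Fix a terminal $t_0\in W$. In each color, orient the paths of the spanning tree away from $t_0$, and orient the remaining colored edges of boundary links toward $r$. Every vertex of $X$ that meets this color is reachable from $t_0$ within $X$. Keep an arborescence on these vertices, and uncolor the other edges of that color inside $X$. The condition of Lemma 3 still holds, and no excess increases.

Let $u\in X$ be a nonterminal. Before the uncoloring, every link centered at $u$ that had a colored edge had one entering $u$. Links have at most three edges, so at most two thirds of the edges at $u$ leave it. After the uncoloring, each color present at $u$ enters it exactly once. The excess of $u$ is therefore the number of colored edges leaving it. If $u$ has degree at most $7k$, this is at most $14k/3<5k$. □

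**Proof of Theorem 1.** Only the running time remains. For a proper function, some fundamental cut of a Gomory–Hu tree is a demanding cut of minimum size (Gabow et al. 1998). We can thus test whether an edge is deletable, and otherwise find a tight cut containing it.

The replacements in Lemma 1 and the operations in Lemma 2 require only minimum cut computations. Step 1 is a matroid intersection problem. Each call makes one recursive call on a smaller graph. □

**Corollary 1.** *If each of the vertex sets $T_1,\dots,T_m$ is $7k$-edge-connected in $G$, then $G$ has $k$ edge-disjoint forests, each of which connects every $T_j$.*

## 4. PACKING STEINER TREES

Section 3 spends separate links on connecting the terminals and on limiting repeated colors. One link can do both jobs: in a family of branchings of different colors, the arcs entering a vertex have different colors. To use this we must control which edges at the vertex are entering arcs.

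### 4.1. Branchings with Evenly Spread Heads

A *branching with root set $R$* is a directed forest in which the vertices of $R$ have in-degree 0 and all other vertices have in-degree 1.

**Lemma 4.** *Let $H$ be a hypergraph on $W$ whose hyperedges have size 2 or 3. Partition the incidences at each vertex into groups. Let $R_1,\dots,R_K$ be nonempty subsets of $W$, and put $p(Z)=|\{j:R_j\cap Z=\emptyset\}|$. Suppose that every nonempty $Z\subseteq W$ is crossed by at least $3p(Z)$ hyperedges.*

*Then each hyperedge can be replaced by an arc between two of its vertices so that:*

*(a) every group of $n$ incidences contains at least $\lfloor n/3\rfloor$ heads;*

*(b) there are arc-disjoint branchings with root sets $R_1,\dots,R_K$.*

**Proof.** Let $i(Z)$ count the hyperedges contained in $Z$. Consider variables $y(e,t)\ge0$ for $t\in e$. Require their sum to be 1 on each hyperedge and at least $\lfloor n/3\rfloor$ on each group of size $n$. Require also
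$$\sum_{t\in Z}\sum_{e\ni t}y(e,t)\ge i(Z)+p(Z)\qquad(\emptyset\ne Z\subseteq W).$$
The choice $y(e,t)=1/|e|$ is feasible.

View $y$ as a flow from hyperedges through groups to vertices. Since $i+p$ is supermodular, this is a submodular flow system with integer data. It therefore has an integer solution (Edmonds and Giles 1977). That solution chooses heads satisfying (a). It also gives $\rho(Z)\ge p(Z)$ for all nonempty $Z$, where $\rho(Z)$ counts the hyperedges that have their head in $Z$ and are not contained in $Z$.

Let $e=\{t,a,b\}$ have head $t$. Suppose that neither $a$ nor $b$ can be removed from $e$ without violating $\rho\ge p$. Then equality holds for two sets $Z,Z'$ with $Z\cap e=\{t,b\}$ and $Z'\cap e=\{t,a\}$. The contribution of each hyperedge to $\rho$ is submodular. Moreover, $e$ contributes 2 to $\rho(Z)+\rho(Z')$ but only 1 to $\rho(Z\cap Z')+\rho(Z\cup Z')$. Thus $\rho\ge p$ fails at $Z\cap Z'$ or at $Z\cup Z'$, a contradiction.

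We can therefore reduce all hyperedges to arcs. For a digraph, $\rho\ge p$ on nonempty sets is exactly the condition for (b) in the branching theorem of Edmonds (1973). □

### 4.2. The Induction

Call a set of edges *rainbow* if it contains at most one edge of each color. It may contain any number of uncolored edges.

Fix $0<\varepsilon<1/6$. Let $N_0$ be the largest integer $N$ with
$$\frac{\varepsilon}{20}(N-1)\le\log_2(4N+3).$$
Set
$$L=(4N_0+3)^2,\qquad M=\frac{4L}{\varepsilon},\qquad \varphi=\frac13-\varepsilon,\qquad \gamma=\frac{\varepsilon Q}{2L}.$$
The numbers $L$ and $M$ depend only on $\varepsilon$, and $Q/\gamma=M/2$. We take the integer $Q$ large enough that
$$\gamma\ge2,\qquad M\le\varepsilon Q/20,\qquad M\le3\varepsilon\gamma.\tag{3}$$

**Theorem 4.** *Let $Q$ satisfy (3), and let $k\le(1/3-2\varepsilon)Q$. Let $f$ be the Steiner tree function of a set $T$ with $|T|\ge2$, and suppose that $\tau\ge Q$. For each $t\in T$, let $\delta(t)$ be partitioned arbitrarily into classes. Then there are a $k$-packing and rainbow sets $I_t\subseteq\delta(t)$ such that*
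$$|I_t\cap C|\ge\varphi|C|-\gamma\qquad\text{for every }t\in T\text{ and every class }C\text{ at }t.\tag{4}$$

**Proof.** We use induction on $|V|+|E|$. If $|V|=2$, give $k$ edges distinct colors and take $I_t=E$. If an edge can be deleted while keeping $\tau\ge Q$, apply induction without it. Then leave it uncolored and add it to the rainbow sets of its terminal ends.

Otherwise, take a tight set $X$ from Lemma 1 and the links from Lemma 2. There are exactly $Q$ boundary links. We first choose classes for the contracted vertex, and then apply induction to $G/X$.

*Step 1. Inherited classes.* Call a class at a terminal of $W$ *live* if at least $\gamma$ of its edges lie in spokes. There are never more than $Q/\gamma=M/2$ live classes. We make two modifications, whose purpose is to remove all rounding losses in the live classes.

1. While some live class has exactly one edge in a fork, remove that edge from the fork. The fork becomes a spoke at its other terminal, which may make another class live.
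2. Then, for each live class that still has an edge in an inner link, discard one such link.

A live class stays live and causes each modification at most once. There are therefore at most $M$ modifications. From now on, $\operatorname{in}$ and $\operatorname{bd}$ refer to the modified links.

Say that a boundary link *misses* $Z$ if it has no terminal in $Z$, and put $\mu(Z)=Q-\operatorname{bd}(Z)$. By (1),
$$\operatorname{in}(Z)\ge\mu(Z)-M\qquad(\emptyset\ne Z\subsetneq W).\tag{5}$$

For each live class $C$, the spokes containing an edge of $C$ form one *inherited class* at the contracted vertex. Let $B$ be the set of all other boundary links.

*Step 2. Fresh classes.* For a set $D$ of boundary links, let $\mu_D(Z)$ be the number of them that miss $Z$. We claim that $B$ can be partitioned into at most $L$ *fresh classes* such that, for all $\emptyset\ne Z\subsetneq W$, the quantity
$$\operatorname{err}(Z)=\sum_{D\text{ fresh}}\min\{\mu_D(Z),\,|D|-\mu_D(Z)\}$$
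satisfies
$$\operatorname{err}(Z)=0\ \text{ if }\operatorname{in}(Z)<Q/10,\qquad \operatorname{err}(Z)\le\varepsilon Q/20\ \text{ if }\operatorname{in}(Z)\le Q.\tag{6}$$
We may assume $B\ne\emptyset$. The proof is an increment argument of the kind used for weak regularity (Frieze and Kannan 1999).

Suppose that sets $Z_1,\dots,Z_N$ divide $W$ into $q\ge2$ nonempty Venn regions. Sum the inequality $\operatorname{in}+\operatorname{bd}\ge Q-M$ over these regions. This gives
$$q(Q-M)\le3\sum_{j=1}^N\operatorname{in}(Z_j)+2Q.$$
By (3), $Q/(Q-M)\le1.1$. We draw two consequences.

- Two sets with $\operatorname{in}<Q/10$ form at most two regions. Up to complementation, there is therefore at most one nonempty proper subset of $W$ with $\operatorname{in}<Q/10$.
- Any $N$ sets with $\operatorname{in}\le Q$ form at most $4N+3$ regions.

Maintain a list of sets, starting with the set from the first consequence if it exists. Classify the links of $B$ according to the set of regions that their terminals occupy. The first half of (6) then holds throughout. While some $Z$ violates the second half, append it to the list.

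Consider the entropy, in bits, of the class of a uniformly random link in $B$. After appending $Z$, the new class determines both the old class and whether the link misses $Z$. The binary entropy of a probability $x$ is at least $2\min\{x,1-x\}$. Hence the entropy rises by at least $2\operatorname{err}(Z)/|B|\ge\varepsilon/10$.

With $N$ sets in the list, the entropy is at most $2\log_2(4N+3)$. Thus $N\le N_0$ throughout, and the process ends with at most $L$ classes. This proves the claim.

*Step 3. Root sets.* Apply induction to $G/X$, using the inherited and fresh classes at the contracted vertex. Let $I$ be the rainbow set obtained there.

From each of these classes $D$, select exactly $\max\{0,\lceil\varphi|D|-\gamma\rceil\}$ links of $I\cap D$. Each selected link supplies one root set, consisting of its one or two terminals. All links of an inherited class $D$ end at the same terminal $t$. For such a class, add extra root sets $\{t\}$ until the class supplies $\lfloor\varphi|D|\rfloor$ in total.

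Every class $D$ now supplies at most $\varphi|D|$ root sets. Their total number is
$$K\ge\varphi Q-L\gamma-M/2\ge(\varphi-\varepsilon)Q\ge k.$$

Let $p(Z)$ count the root sets disjoint from $Z$. An inherited class contributes at most $\varphi\mu_D(Z)$ to $p(Z)$. A fresh class contributes at most
$$\min\{\varphi|D|,\mu_D(Z)\}\le\varphi\mu_D(Z)+\min\{\mu_D(Z),|D|-\mu_D(Z)\}.$$
Therefore
$$p(Z)\le\varphi\mu(Z)+\operatorname{err}(Z).\tag{7}$$

We verify that $p(Z)\le\operatorname{in}(Z)/3$ for every nonempty $Z$. Since $p(W)=0$, assume $Z\ne W$.

**Case 1: $\operatorname{in}(Z)>Q$.** Then $p(Z)\le K\le\varphi Q\le\operatorname{in}(Z)/3$.

**Case 2: $Q/10\le\operatorname{in}(Z)\le Q$.** By (3) and (5)–(7),
$$p(Z)\le\varphi(\operatorname{in}(Z)+M)+\frac{\varepsilon Q}{20}\le\frac{\operatorname{in}(Z)}3-\frac{\varepsilon Q}{10}+M+\frac{\varepsilon Q}{20}\le\frac{\operatorname{in}(Z)}3.$$

**Case 3: $\operatorname{in}(Z)<Q/10$.** By (6), in each class either all links miss $Z$ or none does. A class that supplies a root set has at least $\gamma$ links. Hence $p(Z)=0$ unless $\mu(Z)\ge\gamma$, and in that event
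$$p(Z)\le\varphi\mu(Z)\le\frac{\mu(Z)}3-\varepsilon\gamma\le\frac{\mu(Z)-M}3\le\frac{\operatorname{in}(Z)}3.$$

We can now apply Lemma 4 to the inner links, with the groups given by the classes at the terminals of $W$. It yields $K$ disjoint branchings.

*Step 4. Coloring.* Since $I$ is rainbow, each color occurs on at most one selected link. If it occurs on one, assign to that color the branching rooted at that link. Assign distinct remaining branchings to the other colors, which is possible because $K\ge k$. Then color as follows.

- For each arc of the branching assigned to color $i$, give color $i$ to the corresponding path in its inner link. If the root set comes from a fork, also give color $i$ to the two edges of that fork inside $X$.
- Extend the color of every colored spoke along the spoke.
- Regard the unselected forks as the edges of a multigraph whose nodes are the classes at their two terminals. Orient this multigraph so that a node of degree $g$ has in-degree at least $\lfloor g/2\rfloor$. In each unselected fork, leave the edge at the head uncolored. If the fork's edge in $\delta(X)$ is colored, extend its color to the other terminal.

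By Lemma 3, the result is a $k$-packing.

*Step 5. The rainbow sets.* Terminals outside $X$ keep their sets. For $t\in W$, let $I_t$ consist of the following edges at $t$:

1. the edges that lie in no link;
2. the edges of inner links with head $t$;
3. the edges of selected links;
4. the edges of unselected forks with head at $t$.

Edges of types 1 and 4 are uncolored. An edge of type 2 has color $i$ only if it represents an arc entering $t$ in the branching assigned to $i$. An edge of type 3 has color $i$ only if its link supplies the root set of that branching. In that branching, $t$ is either a root with no entering arc or a nonroot with exactly one. Thus $I_t$ is rainbow.

Let $C$ be a class at $t$. Suppose it has $a$ edges in no link, $n$ in inner links, $g$ in forks and $s$ in spokes. Apart from spokes, $I_t$ contains at least
$$a+\lfloor n/3\rfloor+\lfloor g/2\rfloor\tag{8}$$
edges of $C$.

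If $C$ is not live, then $s<\gamma$, and (8) is at least
$$\frac{|C|-s}{3}-1\ge\varphi|C|-\gamma.$$

If $C$ is live, Step 1 ensures that $g\ne1$, and that $n=0$ or $a\ge1$. Hence (8) is at least $(a+n+g)/3$. The selected spokes of the class inherited from $C$ add at least $\varphi s-\gamma$ further edges. So (4) holds in this case too, with the same $\gamma$. □

**Proof of Theorem 2.** We may assume $|T|\ge2$. Choose $\varepsilon$ with $(1/3-2\varepsilon)^{-1}<3+\eta$, and put $Q=\lceil k/(1/3-2\varepsilon)\rceil$. For all large $k$, condition (3) holds and $Q\le(3+\eta)k$. Apply Theorem 4 with one class at each terminal. Every color class connects $T$, and so includes a tree containing $T$. □

**Remark 1.** Theorem 4 uses the Steiner tree hypothesis to ensure that the contracted vertex is a terminal. For a general proper function it may be a nonterminal, and we do not know how to maintain (4) there. The weaker condition of Theorem 3 can be maintained at nonterminals, which is why that theorem holds for all proper functions.

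## 5. CONCLUDING REMARKS AND OPEN PROBLEMS

For every proper function, the fractional packing certified by the inequalities of strength 2 has an integral counterpart within a constant factor. Proposition 1 shows that small strength alone does not imply this. Three questions remain.

1. Does $(3+o(1))k$ suffice for all proper functions? Remark 1 identifies the missing step.
2. Can the factor 3 for Steiner trees be lowered toward 2? It enters through Lemma 4, where a link with three terminals is used to connect only two of them.
3. Which uncrossable functions admit a similar packing theorem? They also have inequalities of strength 2, but they need not satisfy (F1), on which our contraction depends.
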